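# The VC-Dimension of Wasserstein Balls with Applications to Learning from Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of the VC-dimension of metric balls in Wasserstein spaces of discrete measures. For measures with $k$ atoms in $\mathbb R^d$, a ball has about $dk$ parameters. We show that the VC-dimension is $\Theta(dk^2)$ for every $d\ge2$ and every rational order $p\ge 1$, including the earth mover's distance. For $p=2$ and data with $m\ge k$ atoms, it is $\Theta(dk^2\log(2m/k))$, whereas on the line it is $\Theta(k\log m)$. For histograms on $k$ fixed bins, the worst-case order is $k^2$, and it is attained by bins in the plane. These results determine the sample complexity of learning Wasserstein balls up to constant factors.

**Keywords:** VC-dimension, optimal transport, earth mover's distance, metric ball, circle packing.

## 1. Introduction

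A data point is often a distribution in its own right. An image can be summarized by a color histogram [RTG00], and a document by a weighted cloud of word vectors [KSKW15]. Such objects are commonly compared by the cost of transporting one onto the other. The simplest rule built on this comparison accepts a distribution if it lies within a given Wasserstein distance of a prototype. The number of examples needed to learn such a rule is governed by the VC-dimension of Wasserstein balls.

For many distances, the VC-dimension of balls is within a logarithmic factor of the number of parameters. Euclidean balls in $\mathbb R^d$ have VC-dimension $d+1$ [Dud79]. For $\ell^1$-balls and balls in the torus $\mathbb R^d/\mathbb Z^d$, it is $O(d\log d)$ [DBM+26]. For Hausdorff and Fréchet balls, with $k$ vertices in the center and $m$ in each data point, it is $O(dk\log(km))$ [BCDH], improving on [DNPP21].

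Less is known for optimal transport. A polynomial upper bound on the related pseudo-dimension is used in [ISZ21] to construct coresets for barycenters. For $p=2$ and measures with $k$ atoms, standard arguments place the VC-dimension between $dk+1$ and $O(dk^2\log k)$. The lower bound holds because the space contains Euclidean pieces of dimension $dk$. The upper bound follows by applying [GJ95] to all bases of the transport linear program. We know of no earlier lower bound of larger order than the number of parameters.

In this article, we close this gap. Our results are as follows.

1. For measures with $k$ atoms in $\mathbb R^d$, $d\geq2$, Wasserstein balls of any rational order $p\ge1$ have VC-dimension $\Theta(dk^2)$. Fixing the radius does not change the order.
2. If the centers have $k$ atoms and the data have $m\ge k$ atoms, the VC-dimension is $\Theta(dk^2\log(2m/k))$ for $p=2$ and all other even $p$.
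3. On the line, the VC-dimension is $\Theta(k\log m)$ for every integer $p$.
4. For histograms on $k$ bins, the VC-dimension is $O(k^2)$ for every ground metric, and $\Omega(k^2)$ for suitable bins in the plane.

Thus Wasserstein balls do not admit the nearly linear bounds known for Hausdorff and Fréchet balls. The reason is that a planar transport problem can extract about $k$ binary digits from one coordinate of one atom.

Section 2 states the bounds and explains the constructions. Section 3 derives generalization guarantees, and Section 4 gives two applications. The upper bounds are proved in Appendix A and the lower bounds in Appendices B and C.

### 1.1 Concepts and Conventions

We use [SB14] for learning theory and [Vil03] for optimal transport. The Euclidean norm is $|\cdot|$, the standard basis is $e_1,\dots,e_d$, and $[n]=\{1,\dots,n\}$. Implied constants may depend on $p$, but not on $d$, $k$ or $m$.

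## 2. VC-dimension of Wasserstein Ball Classifiers

### 2.1 Setting and Notation

Fix $p\ge1$. Let $\mu=\sum_i a_i\delta_{x_i}$ and $\nu=\sum_j b_j\delta_{y_j}$ be finitely supported measures of equal mass on $\mathbb R^d$. A *plan* is a non-negative matrix $\gamma$ with row sums $a_i$ and column sums $b_j$. Set
$$
T(\mu,\nu)=\min_\gamma\sum_{i,j}\gamma_{ij}|x_i-y_j|^p,\qquad W_p(\mu,\nu)=T(\mu,\nu)^{1/p}.
$$
Let $\mathcal P_k(\mathbb R^d)$ be the set of probability measures with at most $k$ atoms. We write $\mathrm{VC}_p(d,k,m)$ for the VC-dimension of the class of balls
$$
\{\nu\in\mathcal P_m(\mathbb R^d):W_p(\mu,\nu)\le r\},\qquad \mu\in\mathcal P_k(\mathbb R^d),\ r>0.
$$
We call $\mu$ a *center* and $\nu$ a *datum*. For $m=k$, these are the closed balls of the metric space $(\mathcal P_k(\mathbb R^d),W_p)$.

### 2.2 Measures in the plane and in higher dimension

**Theorem 2.1.** *Let $p\ge1$ be real, $d\ge2$ and $m\ge k\ge25$. Then*
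$$
\mathrm{VC}_p(d,k,m)\ \ge\ (d-1)\left\lfloor\frac k{25}\right\rfloor^2\left\lfloor\log_2\frac{2m}k\right\rfloor .
$$
*The shattering balls can be chosen with any prescribed common radius, with centers whose atoms have equal weights, and with no datum at distance exactly the radius.*

The proof has three steps. First, a circle packing turns any planar network of absolute value terms into a transport problem. Second, we choose the network so that each optimal dual potential is a median of shifted copies of earlier potentials. Two such medians form a triangle wave, and iterated triangle waves expose the digits of a number stored in the position of an atom. Third, we cancel the much larger costs which mask these digits. One auxiliary coordinate suffices to do this for all digits of a stored number at once.

Bit extraction is familiar from neural networks [BMM98], as are iterated triangle waves [Tel16]. Flow networks whose optimal cost has exponentially many linear pieces go back to Zadeh [Zad73], and our network is a relative of his construction and of the counter in [DS19]. Here the network must be realized by Euclidean distances in the plane, and its state must be read from a single comparison of the optimal cost with a radius.

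**Theorem 2.2.** *Let $p\ge1$ be rational, and let $\kappa$ be the least positive integer for which $\kappa p$ is an even integer. For $d\ge1$ and $m\ge k\geq 1$,*
$$
\mathrm{VC}_p(d,k,m)=O\Big(dk\Big(k\log\frac{2m}k+m\log\kappa\Big)\Big).
$$

Counting all bases of the linear program would lose a logarithm when $m=k$, and much more when $m\gg k$. We instead determine the optimal matchings of all square submatrices of the cost matrix, in rounds of doubling size. After that, at most $\binom{k+m}{k}$ bases remain relevant.

**Corollary 2.3.** *Let $d\ge2$ and $m\ge k\ge25$.*

1. *For rational $p\ge1$, we have $\mathrm{VC}_p(d,k,k)=\Theta(dk^2)$.*
2. *For even integers $p$, we have $\mathrm{VC}_p(d,k,m)=\Theta(dk^2\log(2m/k))$.*

We do not have matching upper bounds for irrational $p$, or for $m\gg k$ when $p$ is not even.

The data in Theorem 2.1 have unequal weights. If both the centers and the data are uniform measures on $k$ points, we only know that the VC-dimension for $p=2$ lies between $dk+1$ and $O(dk^2)$. This case is related to the number of vertices of planar projections of the Birkhoff polytope, a problem left open in [HY21].

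### 2.3 Measures on the line

On the line, the monotone plan is optimal, and the additional factor $k$ disappears.

**Theorem 2.4.** *For integers $p\ge1$ and $m\ge k\ge5$, we have $\mathrm{VC}_p(1,k,m)=\Theta(k\log m)$.*

### 2.4 Histograms

In many applications, all measures are supported on a fixed set of bins, and only the weights vary. A ball then has just $k$ free parameters.

**Theorem 2.5.** *Let $p\ge1$ be real. For every metric space $X$ with $k$ points, the $W_p$-balls in the space of probability measures on $X$ have VC-dimension $O(k^2)$. For some set $X$ of $k$ points in the Euclidean plane, their VC-dimension is at least $\lfloor k/29\rfloor^2$.*

Table 1 collects the sharp bounds.

| Centers and data | Order $p$ | VC-dimension |
|---|---|---|
| $k$ and $m$ atoms in $\mathbb R$ | integer | $\Theta(k\log m)$ |
| $k$ atoms each in $\mathbb R^d$, $d\ge2$ | rational | $\Theta(dk^2)$ |
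| $k$ and $m$ atoms in $\mathbb R^d$, $d\ge2$ | even | $\Theta(dk^2\log(2m/k))$ |
| Histograms on $k$ bins, worst case | real | $\Theta(k^2)$ |

*Table 1. VC-dimension of Wasserstein balls, with $m\geq k$.*

## 3. Generalization of Wasserstein Ball Classifiers

For a class of VC-dimension $v$, agnostic learning and uniform convergence with accuracy $\epsilon$ and confidence $1-\delta$ have sample complexity $\Theta((v+\log(1/\delta))/\epsilon^2)$ [SB14, Theorem 6.8]. Realizable learning has sample complexity $\Theta((v+\log(1/\delta))/\epsilon)$ [Han16]. Here $\epsilon$ and $\delta$ are below a universal constant.

**Corollary 3.1.** *In either case of Corollary 2.3, with $m=k$ in the first, the sample complexity of agnostically learning Wasserstein balls is*
$$
\Theta\left(\frac{dk^2\log(2m/k)+\log(1/\delta)}{\epsilon^2}\right).
$$
*The same holds for estimating the probabilities of all balls by their empirical frequencies. For realizable learning, $\epsilon^2$ is replaced by $\epsilon$.*

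**Remark 3.2.** The lower bound necessarily involves small margins. Suppose that all measures are supported in the unit ball, and that $N$ data are shattered by balls of a common radius $r$ with $|W_p-r|\ge\eta$, where $0<\eta\le 1$. The $2^N$ centers are then $2\eta$-separated. Rounding positions and weights gives $N\le k(d+p)\log_2(C/\eta)$ for a universal $C$. An inverse polynomial margin therefore restores a nearly linear bound.

## 4. Applications

### 4.1 Nearest prototype classifiers

Consider the rule which assigns $\nu$ to the closer of two prototypes $\mu,\mu'\in\mathcal P_k(\mathbb R^d)$. This class also shatters the set of Theorem 2.1. Take the center for a given labeling as $\mu$ and the center for the opposite labeling as $\mu'$. Since the radii agree, the rule produces the given labeling. For $d\ge2$ and $m\geq k$, learning two prototypes thus requires $\Omega(dk^2\log(2m/k))$ examples in the worst case.

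### 4.2 Coresets for barycenters

Coreset constructions by sensitivity sampling, as in [ISZ21], use the pseudo-dimension of the functions $\nu\mapsto T(\mu,\nu)$ with $\mu\in\mathcal P_k(\mathbb R^d)$. Corollary 2.3 gives the order of this quantity as well. The lower bound applies because Theorem 2.1 uses a common radius. The proof of Theorem 2.2 is unchanged if each datum carries its own threshold.

## Appendix A. VC-dimension: Upper Bounds

### A.1 Counting in rounds

We use the following consequence of [BPR05]. Given $Q\ge P$ real polynomials of degree at most $D$ on $\mathbb R^P$, the sets on which their sign vector takes a fixed value in $\{-1,0,1\}^Q$ have at most $(8eDQ/P)^P$ connected components in total.

Fix positive integers $D$ and $\kappa$. A *test with $s$ radicals* is a function
$$
F=f_0+\sum_{l=1}^s f_l\,q_l^{1/\kappa}
$$
on $\mathbb R^P$, where the $f_l$ and $q_l$ are polynomials of degree at most $D$ and $q_l\ge0$.

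**Lemma A.1.** *Any $Q\ge P$ tests with at most $s$ radicals each have at most $(16eD\kappa^{2s}Q/P)^P$ sign vectors.*

*Proof.* For each test, form the usual product over conjugates,
$$
\Pi(z)=\prod_{\zeta_1^\kappa=\dots=\zeta_s^\kappa=1}\Big(z-f_0-\sum_l\zeta_lf_lq_l^{1/\kappa}\Big).
$$
It is invariant under complex conjugation and under multiplying any radical by a $\kappa$-th root of unity. Its $\kappa^s$ non-leading coefficients are therefore real polynomials on $\mathbb R^P$, of degree at most $2D\kappa^s$.

Let $Z$ be a connected set on which these coefficients have constant signs. The multiplicity of $0$ as a root of the monic polynomial $\Pi$ is constant on $Z$. By continuity of roots, the non-zero roots are locally bounded away from $0$ on $Z$. As $F$ is a continuous root of $\Pi$, its zero set is open and closed in $Z$. Hence $F$ has constant sign on $Z$. Now apply the component bound to the coefficients of all $Q$ products. ∎

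The next lemma uses successive refinement of the parameter space, as in [BMM98].

**Lemma A.2.** *Let a class be parametrized by a subset of $\mathbb R^P$. Suppose that membership of each datum can be decided in $n$ rounds. Round $j$ inspects the signs of at most $Q_j$ tests with at most $s_j$ radicals, and the choice of tests depends only on the datum and on earlier signs. Then the VC-dimension is at most*
$$
P(2S+4n^2),\qquad S=\sum_{j=1}^n\log_2\big(16eD\kappa^{2s_j}Q_j\big).
$$

*Proof.* Suppose that $N=xP$ data are shattered, with $x\ge1$. Partition the parameters according to the signs observed on all data before round $j$. On each part, round $j$ uses a fixed list of at most $NQ_j$ tests. Lemma A.1 gives
$$
2^N\le\prod_{j=1}^n\big(16eD\kappa^{2s_j}Q_jx\big)^P.
$$
Thus $x\le S+n\log_2x\le S+2n\sqrt x\le S+x/2+2n^2$. ∎

### A.2 Transport problems

A *minor* of a $k\times m$ cost matrix $c$ is a pair of sets $I\subseteq[k]$, $J\subseteq[m]$ of equal size. A matching between $I$ and $J$ is *optimal* if it has minimal cost among all bijections from $I$ to $J$. We need two classical facts.

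**(F1)** A plan is optimal if and only if every matching contained in its support is optimal for its minor. This is cyclical monotonicity [Vil03], or equivalently the absence of negative cycles in the residual graph.

**(F2)** For every $c$, there are $\binom{k+m-2}{k-1}$ spanning trees of $K_{k,m}$ such that, for all marginals, one of these trees supports an optimal plan. They are the simplices of a triangulation refining the regular subdivision of $\Delta_{k-1}\times\Delta_{m-1}$ induced by $c$; see [DRS10, Section 6.2].

A spanning tree supports exactly one real matrix with given marginals. Its entries are linear functions of the marginals.

*Proof of Theorem 2.2.* We allow atoms of weight zero. The parameters are the positions $x_i$, the weights $a_i$ and $R=r^p$, so $P=k(d+1)+1$. For a fixed datum, each cost $c_{ij}=|x_i-y_j|^p$ is the $\kappa$-th root of a non-negative polynomial of degree $D=\kappa p$.

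**Step 1. Optimal matchings.** We use a halving recursion, as in the bound for the Birkhoff polytope in [HY21]. For $j=1,\dots,\lceil\log_2k\rceil$, round $j$ determines all optimal matchings of all minors of size at most $t_j=\min\{2^j,k\}$. Minors of size one need no test.

Consider a minor $(I,J)$ of size $t\in(2^{j-1},t_j]$. Split $I$ into fixed sets $I_1,I_2$ of size at most $2^{j-1}$. For each $J_1\subseteq J$ with $|J_1|=|I_1|$, the earlier rounds identify the cheapest matchings which send $I_1$ to $J_1$. Their cost is a known sum of $t$ entries of $c$. Comparing these sums pairwise identifies all optimal matchings of $(I,J)$, including ties.

There are at most $(em/t_j)^{2t_j}$ minors to consider, and at most $4^{t_j}$ comparisons for each. So we may take
$$
Q_j\le(2em/t_j)^{2t_j},\qquad s_j\le2t_j.
$$

**Step 2. The optimal cost.** For each possible list of optimal matchings, fix one cost matrix $c^\circ$ with that list, together with its trees from (F2). By (F1), $c$ and $c^\circ$ have the same optimal plans for all marginals.

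Hence $T(\mu,\nu)\le R$ if and only if, for one of these trees, the matrix with the required marginals is non-negative and has $c$-cost at most $R$. This takes one more round, with at most $(k+m)\binom{k+m}k$ tests and at most $k+m$ radicals in each.

**Step 3. Summation.** We have $\sum_jt_j\le3k$ and $\sum_jt_j\log(k/t_j)=O(k)$. Therefore
$$
S=O\big(k\log(2m/k)+m\log\kappa\big).
$$
The number of rounds satisfies $n^2=O(k)$, and Lemma A.2 concludes the proof. ∎

*Proof of the upper bound in Theorem 2.5.* The cost matrix is fixed, so only Step 2 is needed. It uses at most $2k\cdot4^k$ affine tests in $k+1$ parameters. Lemma A.2 gives $O(k^2)$. ∎

*Proof of the upper bound in Theorem 2.4.* Order the atoms of both measures increasingly. The first round inspects the signs of all differences $x_i-y_j$ and $\sum_{i'\le i}a_{i'}-\sum_{j'\le j}b_{j'}$. These $2km$ signs determine the monotone plan as an affine function of the weights $a_i$. They also determine each cost as a polynomial of degree $p$. The monotone plan is optimal [Vil03], so a second round with one polynomial test decides membership. Lemma A.2 gives $O(k\log m)$. ∎

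## Appendix B. VC-dimension: The Lower Bound in $\mathbb R^d$

We work with measures of arbitrary mass and normalize at the end.

### B.1 Removing additive terms

Given measures $\mu_1,\dots,\mu_n$, let $\bigoplus_i\mu_i$ be the sum of their translates by $iHe_1$.

**Lemma B.1.** *Let $\mu_i,\nu_i$ range over a finite family of finitely supported measures, with $\mu_i$ and $\nu_i$ of equal mass for each $i$. For all sufficiently large $H$,*
$$
T\Big(\bigoplus_i\mu_i,\bigoplus_i\nu_i\Big)=\sum_iT(\mu_i,\nu_i).
$$

*Proof.* Combining optimal plans gives "$\le$". For the converse, choose optimal dual potentials for each pair. They are uniformly bounded, while the costs between different blocks tend to infinity with $H$. For large $H$, the combined potentials are therefore feasible. ∎

In [DBM+26], shattered sets in product spaces are combined using balls whose boundaries pass through one common point. The next lemma performs a similar cancellation for many groups of data at once.

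**Lemma B.2.** *Let $\mathcal T\subseteq[K]\times[d]$, and let $\mathcal Q$ be finite. Let $\nu_{t,q}$, for $(t,q)\in\mathcal T\times\mathcal Q$, and $\mu_\sigma$, for $\sigma\in\{\pm1\}^{\mathcal T\times\mathcal Q}$, be finitely supported measures of the same mass on $\mathbb R^d$. Suppose that there are numbers $A(\sigma,t)$ and $A'(t,q)$ with*
$$
\operatorname{sign}\big(T(\mu_\sigma,\nu_{t,q})-A(\sigma,t)-A'(t,q)\big)=\sigma_{t,q}.\tag{B.1}
$$
*Then for any $r>0$, we can add $K+2$ unit atoms to each measure, normalize and dilate, so that the new measures satisfy $\operatorname{sign}(W_p(\mu_\sigma,\nu_{t,q})-r)=\sigma_{t,q}$.*

*Proof.* Put $G_l(\eta)=|\eta-e_l|^p-|\eta+e_1|^p$ for $l\in[d]$. Then $G_l(0)=0$, and the gradients $\nabla G_l(0)=-p(e_l+e_1)$ are linearly independent. By the inverse function theorem, for large $\Lambda$ there are vectors $\eta_i(\sigma)$ with
$$
\Lambda^pG_l(\eta_i(\sigma))=-A(\sigma,(i,l))\qquad\text{for all }(i,l)\in\mathcal T.
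$$

Append $K$ blocks of unit atoms as in Lemma B.1. In block $i$, the center has its atom at $\Lambda\eta_i(\sigma)$. The datum has its atom at $\Lambda e_l$ if $t=(i,l)$ for some $l$, and at $-\Lambda e_1$ otherwise. These blocks have total cost
$$
U(\sigma)-A(\sigma,t),\qquad U(\sigma)=\Lambda^p\sum_i|\eta_i(\sigma)+e_1|^p.
$$

Choose $M$ larger than all $U(\sigma)$ and $|A'(t,q)|$, and append two more blocks. In the first, the center has its atom at $0$, and the atom of the datum is placed to give cost $M-A'(t,q)$. In the second, the datum has its atom at $0$, and the atom of the center is placed to give cost $M-U(\sigma)$.

The total cost is now $T-A-A'+2M$. Normalization and dilation turn the threshold $2M$ into $r^p$. ∎

### B.2 Planar networks as transport problems

A *link* in a graph is a tuple $(u,v,w,\alpha)$, where $uv$ is an edge, $w\ge0$ is a *weight* and $\alpha\in\mathbb R$ is a *shift*. Several links may use the same edge. A finite list of links defines an energy on real functions $g$ on the vertices,
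$$
E(g)=\sum_{\text{links}}w\,|g(v)-g(u)-\alpha|.
$$
The *load* $\ell_v$ is the total weight of the links at $v$.

By Koebe's theorem [Koe36], every finite simple planar graph is the tangency graph of closed disks with disjoint interiors. Fix such disks, with centers $x_v$ and radii $\rho_v$, in the plane $\mathbb R^2\subseteq\mathbb R^d$. Let $y_{uv}$ be the tangency point of the edge $uv$. It lies in no third disk.

The next lemma relies on the description of optimal transport by weighted Voronoi diagrams [AHA98].

**Lemma B.3.** *There is an $\varepsilon>0$, depending only on the disks, $p$ and $d$, with the following property. Suppose that we are given:*

- *points $x_v'\in\mathbb R^d$ with $|x'_v-x_v|\le\varepsilon$;*
- *numbers $s_v\ge-1$ with $\sum_vs_v=0$;*
- *links with all loads at most $1$, and for each link $(u,v,w,\alpha)$ a point $y\in\mathbb R^d$ with $|y-y_{uv}|\le\varepsilon$ and*
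$$
\alpha=\big(|y-x_v'|^p-\rho_v^p\big)-\big(|y-x_u'|^p-\rho_u^p\big).\tag{B.2}
$$

*Set*
$$
\mu=\sum_v(1+s_v)\delta_{x'_v},\qquad \nu=\sum_v(1-\ell_v)\delta_{x_v}+\sum_{\text{links}}2w\,\delta_y.
$$
*If $E(g)-\langle s,g\rangle$ has a global minimizer with $\|g\|_\infty\le\varepsilon$, then*
$$
T(\mu,\nu)=\sum_v(1-\ell_v)|x_v-x'_v|^p+\sum_{\text{links}}w\big(|y-x'_u|^p+|y-x'_v|^p\big)+\sum_vs_v\rho_v^p-\min_g\big(E(g)-\langle s,g\rangle\big).\tag{B.3}
$$

*Proof.* The mass of both measures is the number of vertices. By Kantorovich duality, $T(\mu,\nu)$ is the maximum of the concave function
$$
\mathcal D(g)=\sum_v(1+s_v)\big(\rho_v^p+g(v)\big)+\int\min_v\big(|y-x'_v|^p-\rho_v^p-g(v)\big)\,d\nu(y).
$$

Suppose first that $x'=x$ and $g=0$. At $y=x_v$, the term of $v$ in the minimum is negative and all others are positive. At $y=y_{uv}$, the terms of $u$ and $v$ vanish and all others are positive. By continuity, the following holds for small $\varepsilon$ and all $\|g\|_\infty\le2\varepsilon$. The minimum at $x_v$ is attained by $v$, and the minimum at the point of a link is attained by one of its two ends.

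Apply $2\min\{a,b\}=a+b-|a-b|$ at the point of each link. Outside the absolute values, the coefficient of $\rho_v^p+g(v)$ becomes
$$
1+s_v-(1-\ell_v)-\ell_v=s_v.
$$
For $\|g\|_\infty\le2\varepsilon$, the value $\mathcal D(g)$ thus equals the first three sums in (B.3) minus $\big(E(g)-\langle s,g\rangle\big)$. The given minimizer is therefore a local maximizer of $\mathcal D$. By concavity, it is a global one. ∎

If $x'_u=x_u$ and $x'_v=x_v$, the right side of (B.2) is strictly monotone along the segment from $x_u$ to $x_v$, and it vanishes at $y_{uv}$. So **every sufficiently small shift can be realized** by an admissible point $y$.

### B.3 A network which reads digits

The *ladder* of length $L$ has vertices $j^+,j^-$ for $0\le j\le L$. For each $j\in[L]$, the four vertices $(j-1)^\pm,j^\pm$ form a complete graph. Gluing planar graphs along an edge preserves planarity, so the ladder is planar.

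**Lemma B.4.** *Let $L,\beta\ge1$ be integers, $B=2^\beta$, $h>0$ and $\mathcal Q=[L]\times[\beta]$. There are $3L(2B+1)$ links on the ladder with fixed shifts in $[-h,h]$, and a choice of their weights for each $q\in\mathcal Q\cup\{0\}$, with the following properties. Let $E_q$ be the resulting energy and*
$$
\Phi_q(V)=\min\{E_q(g):g(0^-)=0,\ g(0^+)=V\}.
$$

1. *All loads are at most $1$, and the loads of $0^\pm$ are at most $1/4$. Each $\Phi_q$ is convex and $1/4$-Lipschitz.*
2. *For $V\in[0,h]$, the minimum is attained by a function with values in $[0,h]$.*
3. *For every $\tau\in\{\pm1\}^{\mathcal Q}$ there is a point $V_\tau\in(0,h)$ with*
$$
\operatorname{sign}\big(\Phi_0(V_\tau)-\Phi_q(V_\tau)\big)=\tau_q\qquad\text{for all }q\in\mathcal Q.
$$
4. *The functions $\Phi_q$ have a common subgradient $I_\tau$ at $V_\tau$.*

*Proof.* **Step 1. The links.** Put $h_j=h(2B)^{-j}$ and $\omega_j=\frac12(20B)^{-j}$. Stage $j\in[L]$ has the following links.

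| From $u$ | To $v$ | Shifts | Weight |
|---|---|---|---|
| $(j-1)^-$ | $j^+$ | $ih_j$, $\ 0\le i\le B$ | $\omega_j$ |
| $(j-1)^+$ | $j^+$ | $-ih_j$, $\ 0\le i<B$ | $\omega_j$ |
| $(j-1)^+$ | $j^-$ | $-ih_j$, $\ 0\le i\le B$ | $\omega_j$ |
| $(j-1)^-$ | $j^-$ | $ih_j$, $\ 0\le i<B$ | $\omega_j$ |
| $(j-1)^-$ | $(j-1)^+$ | $ih_j$, $\ 0\le i\le2B$ | in $[0,2\omega_{L+1}]$ |

We call the links in the last row *probes*. Only their weights will depend on $q$.

Every load is at most $12B\omega_1<1$, and the loads of $0^\pm$ are at most $9B\omega_1<1/4$. Changing only $g(0^+)$ shows that $\Phi_q$ is $1/4$-Lipschitz. As a partial minimum of a convex piecewise linear function, $\Phi_q$ is convex and piecewise linear. This proves (1).

**Step 2. The minimizer consists of medians.** Set $g^*(0^-)=0$ and $g^*(0^+)=V$. For $v=j^\pm$, define $g^*(v)$ recursively as the median of the $2B+1$ numbers $g^*(u)+\alpha$ from the stage $j$ links into $v$. We claim that $g^*$ is the unique minimizer for every admissible choice of probe weights.

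Let $g$ have the same values at $0^\pm$, and put $\Delta_j=\sum_\pm|g(j^\pm)-g^*(j^\pm)|$. For a list of odd length with median $z^*$,
$$
\sum_i|z-z_i|\ge\sum_i|z^*-z_i|+|z-z^*|.
$$
In stage $j$, each vertex $(j-1)^\pm$ lies on $2B+1$ probes and $2B+1$ other links. In the terms of that stage, first replace $g$ by $g^*$ on level $j-1$, and then use the median inequality on level $j$. Since $\Delta_0=0$ and $9B\omega_j\le\omega_{j-1}/2$, this gives
$$
E(g)-E(g^*)\ge\sum_{j=1}^L\big(\omega_j\Delta_j-9B\omega_j\Delta_{j-1}\big)\ge\frac12\sum_{j=1}^L\omega_j\Delta_j.
$$
The claim follows.

**Step 3. The medians form triangle waves.** Let $V\in[0,h]$ and $V_j=g^*(j^+)-g^*(j^-)$. We show by induction that
$$
V_j=\operatorname{dist}(V_{j-1},2h_j\mathbb Z)\in[0,h_j].\tag{B.4}
$$
Translate and rescale so that $g^*((j-1)^-)=0$ and $h_j=1$. Write $U=V_{j-1}\in[0,2B]$. Then $g^*(j^+)$ is the median of
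$$
0,1,\dots,B,\qquad U,U-1,\dots,U-B+1.
$$
For $a\in\{0,\dots,B-1\}$ and $\theta\in[0,1]$, this median is $a+\theta$ if $U=2a+\theta$, and it is $a+1$ if $U=2a+1+\theta$. In both cases, the $B$ entries below it are $0,\dots,a$ and the $U-i$ with $a<i<B$.

The list for $j^-$ is the image of this list under $z\mapsto U-z$. Hence $V_j=2g^*(j^+)-U$, which equals $\theta$ in the first case and $1-\theta$ in the second. This proves (B.4). Both medians lie in $[0,U]$, which proves (2).

**Step 4. Storing digits.** Given $\tau$, let $z_j\in\{0,\dots,B-1\}$ have $n$-th binary digit $1$ exactly when $\tau_{(j,n)}=1$. Set
$$
R_L=h_L,\qquad R_{j-1}=2z_jh_j+R_j,\qquad V_\tau=R_0.
$$
Then $0<R_j<h_j$ for $j<L$. By (B.4), the input $V=V_\tau$ gives $V_j=R_j$ for all $j$. In particular,
$$
V_{j-1}\in[2z_jh_j,(2z_j+1)h_j].\tag{B.5}
$$
For $V$ near $V_\tau$, (B.4) also gives
$$
V_L=h_L-|V-V_\tau|.\tag{B.6}
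$$

**Step 5. Reading digits.** Consider the continuous piecewise linear functions on $[0,h_{j-1}]$ with nodes $ih_j$, $0\le i\le2B$. They form a space of dimension $2B+1$. The functions $U\mapsto|U-ih_j|$ are linearly independent, so they are a basis.

For $q=(j,n)$, choose a function $\varphi_q(U)=\sum_i\lambda_{q,i}|U-ih_j|$ in this space as follows. On each of the disjoint intervals $[2zh_j,(2z+1)h_j]$, $0\le z<B$, it equals $1$ if the $n$-th binary digit of $z$ is $1$, and $-1$ otherwise.

In $E_0$, all probes have weight $\omega_{L+1}$. In $E_q$, change the weight of the $i$-th probe of stage $j$ to $\omega_{L+1}-\delta\lambda_{q,i}$. This is admissible for small $\delta>0$. By Step 2, the minimizer does not change, so
$$
\Phi_0(V)-\Phi_q(V)=\delta\,\varphi_q(V_{j-1})\qquad\text{for }V\in[0,h].\tag{B.7}
$$
Together with (B.5), this proves (3).

**Step 6. Subgradients.** Suppose that $\Phi_0$ were affine near $V_\tau$. By convexity, the average of the minimizers for two nearby inputs would be a minimizer for the average input. By uniqueness, $g^*$ would then be affine in $V$ near $V_\tau$, contradicting (B.6).

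So the one-sided derivatives of the piecewise linear function $\Phi_0$ differ at $V_\tau$. Choose $I_\tau$ strictly between them. By (B.7), the Lipschitz constant of $\Phi_0-\Phi_q$ on $[0,h]$ tends to zero with $\delta$. There are finitely many $\tau$ and $q$, so (4) holds for small $\delta$. ∎

### B.4 Proof of Theorem 2.1

Let $L=\lfloor k/25\rfloor$, $\beta=\lfloor\log_2(2m/k)\rfloor$ and $B=2^\beta$. Add *memory vertices* $v_1,\dots,v_L$ to the ladder, each adjacent to $0^-$ and $0^+$. This glues triangles along an edge, so the graph is planar. Fix its disks and the number $\varepsilon$ of Lemma B.3. Throughout, $s=0$, and only the atoms of memory vertices are moved.

**Step 1. Each memory vertex stores $d-1$ numbers.** Fix $v=v_i$. Put $y^-=y_{0^-v}$ and $y_2^+=y_{v0^+}$. For $3\le l\le d$, choose $y_l^+\in\mathbb R^2+\mathbb Re_l$ within $\varepsilon$ of $y_{v0^+}$, with non-zero $l$-th coordinate, such that
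$$
|y_l^+-x_{0^+}|^p-\rho_{0^+}^p=|y_l^+-x_v|^p-\rho_v^p.
$$
Such a point exists by the intermediate value theorem. Indeed, the difference of the two sides changes sign on a short segment through $y_{v0^+}$ along the line of centers, and hence on a small translate of that segment in direction $e_l$.

Move $x_v$ to $x_v'=x_v+\xi$. By (B.2), a link from $0^-$ to $v$ at $y^-$ and a link from $v$ to $0^+$ at $y_l^+$ have the shifts
$$
\alpha^-(\xi)=|y^--x_v-\xi|^p-|y^--x_v|^p,\qquad \alpha_l^+(\xi)=|y_l^+-x_v|^p-|y_l^+-x_v-\xi|^p.
$$
Their sum $F_l$ vanishes at $0$, and
$$
\nabla F_l(0)=p|y_l^+-x_v|^{p-2}(y_l^+-x_v)-p\rho_v^{p-2}(y^--x_v).
$$
For $l=2$, this is the non-zero planar vector $p\rho_v^{p-2}(y_2^+-y^-)$. For $l\ge3$, it is a planar vector plus a non-zero multiple of $e_l$. The gradients are thus independent, and $(F_2,\dots,F_d)$ maps every neighborhood of $0$ onto a neighborhood of $0$.

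Choose $h\in(0,\varepsilon]$ so small that:

- every shift in $[-h,h]$ can be realized on every edge of the ladder;
- for each memory vertex, every point of $[0,h]^{d-1}$ equals $(F_2,\dots,F_d)(\xi)$ for some $\xi$ with $|\xi|\le\varepsilon$ and $|\alpha^-(\xi)|\le\varepsilon$.

Apply Lemma B.4 with this $h$, and fix a point realizing each ladder link.

**Step 2. Data and centers.** Let $\mathcal T=[L]\times\{2,\dots,d\}$. For $t=(i,l)\in\mathcal T$ and $q\in\mathcal Q$, take the ladder links with the weights of $E_q$. Add the two links of $v_i$ at $y^-$ and $y_l^+$, each of weight $1/2$. All loads are at most $1$. Let $\nu_{t,q}$ be the corresponding measure $\nu$ of Lemma B.3. It depends only on the weights and points of the links, and not on the displacements $\xi$.

Given $\sigma\in\{\pm1\}^{\mathcal T\times\mathcal Q}$, write $\sigma_t=(\sigma_{t,q})_q$. For each $v_i$, choose a displacement $\xi_i$ as in Step 1 with
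$$
F_l(\xi_i)=V_{\sigma_{(i,l)}}\qquad\text{for }l=2,\dots,d.
$$
Let $\mu_\sigma=\sum_v\delta_{x'_v}$.

**Step 3. The cost.** Fix $\sigma$, $t=(i,l)$ and $q$. For any $g$, put $V=g(0^+)-g(0^-)$. The triangle inequality and Lemma B.4(1) give
$$
E(g)\ge\tfrac12|V-V_{\sigma_t}|+\Phi_q(V)\ge\Phi_q(V_{\sigma_t}).
$$
Equality is attained as follows. Use the minimizer of Lemma B.4(2) on the ladder, set $g(v_i)=\alpha^-(\xi_i)$, and set $g=0$ on the other memory vertices. This function satisfies $\|g\|_\infty\le\varepsilon$, so (B.3) applies.

In (B.3), the first sum equals $\sum_{i'\ne i}|\xi_{i'}|^p$. This sum and the terms of the two links at $v_i$ depend only on $(\sigma,t)$. The terms of the ladder links depend only on $q$. Hence, for suitable $A$ and $A'$,
$$
T(\mu_\sigma,\nu_{t,q})=A(\sigma,t)+A'(t,q)+\Phi_0(V_{\sigma_t})-\Phi_q(V_{\sigma_t}).
$$
Lemma B.4(3) gives (B.1). By Lemma B.2 with $K=L$, balls of any prescribed common radius shatter $|\mathcal T||\mathcal Q|=(d-1)L^2\beta$ data, with strict inequalities.

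**Step 4. Counting atoms.** The centers have $(3L+2)+(L+2)\le k$ atoms, all of equal weight. Since $2\le B\le2m/k$, the number of atoms in each datum is at most
$$
(3L+2)+3L(2B+1)+2+(L+2)\le13L+6LB\le\tfrac{25}2LB\le m.\qquad∎
$$

## Appendix C. VC-dimension: Lower Bounds for Histograms and the Line

*Proof of the lower bound in Theorem 2.5.* We now store the numbers in weights. Let $L=\lfloor k/29\rfloor\ge1$ and $B=2$, so that $|\mathcal Q|=L$. For each $i\in[L]$, attach a path $0^+,v_i^+,v_i^-,0^-$ to the ladder. The graph remains planar. We use Lemma B.3 with $d=2$ and $x'=x$. Apply Lemma B.4 with $h\le\varepsilon$ so small that all shifts can be realized, and fix a point for each ladder link.

**Step 1. Data and centers.** The datum $\nu_{i,q}$ uses the ladder links with the weights of $E_q$. It also uses links of weight $1/2$ and shift $0$, placed at the tangency points, on the edges $0^+v_i^+$ and $0^-v_i^-$ and on all edges $v_{i'}^+v_{i'}^-$ with $i'\ne i$. All loads are at most $1$.

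The center $\mu_\sigma$ has $s_{v_i^\pm}=\pm I_{\sigma_i}$ for all $i$, and $s=0$ on the ladder. Note that $|I_\tau|\le1/4$ by Lemma B.4(1).

**Step 2. The cost.** Each pair $v_{i'}^\pm$ with $i'\ne i$ contributes a non-negative amount to $E(g)-\langle s,g\rangle$, and contributes zero if $g$ vanishes on it. For the pair $v_i^\pm$, it is optimal to take $g(v_i^\pm)=g(0^\pm)$. By Lemma B.4(4),
$$
\min_g\big(E(g)-\langle s,g\rangle\big)=\min_V\big(\Phi_q(V)-I_{\sigma_i}V\big)=\Phi_q(V_{\sigma_i})-I_{\sigma_i}V_{\sigma_i}.
$$
The minimum is attained with values in $[0,h]$. So (B.3) and Lemma B.4(3) give (B.1), with $t=i$.

**Step 3. Removing $A$ and $A'$ with fixed bins.** Choose $M$ larger than all $|A|$ and $|A'|$, and append $L+1$ blocks as in Lemma B.1.

In block $i'\le L$, the center is $(M+A(\sigma,i'))\delta_0+(M-A(\sigma,i'))\delta_{e_1}$. The datum $\nu_{i,q}$ receives $2M\delta_0$ if $i'=i$, at cost $M-A(\sigma,i)$. Otherwise it receives $2M\delta_{e_1/2}$, at the constant cost $2^{1-p}M$.

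In the last block, the center is $2M\delta_0$ and the datum is $(M+A'(i,q))\delta_0+(M-A'(i,q))\delta_{e_1}$, at cost $M-A'(i,q)$.

The total cost is $T-A-A'$ plus a positive constant. After normalization, $L^2$ data are shattered. All measures are supported on one set, consisting of $4L+2$ disk centers, at most $15L$ points of ladder links, $3L$ further tangency points and $3L+2$ points in the appended blocks. This gives at most $25L+4\le k$ bins. ∎

*Proof of the lower bound in Theorem 2.4.* Let $K=\lfloor k/5\rfloor$, $\beta=\lfloor\log_2(2m/5)\rfloor$ and $B=2^\beta$. Encode $\sigma\in\{\pm1\}^{[K]\times[\beta]}$ in the binary digits of $z_1,\dots,z_K\in\{0,\dots,B-1\}$.

We use $K$ blocks as in Lemma B.1. Block $i$ of $\mu_\sigma$ is $\frac{z_i}B\delta_0+(1-\frac{z_i}B)\delta_1$. Block $i$ of $\nu_{i,q}$ is the uniform probability measure on points $0<y_1^q<\dots<y_B^q<1$, and its other blocks are $\delta_{1/2}$. With $\psi(y)=(1-y)^p-y^p$, the monotone plan gives
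$$
T(\mu_\sigma,\nu_{i,q})=(K-1)2^{-p}+\frac1B\sum_{j}(y_j^q)^p+\frac1B\sum_{j>z_i}\psi(y_j^q).
$$

The function $\psi$ is continuous and strictly decreasing on $(0,1)$. For small $\delta>0$, we can therefore solve the triangular system
$$
\sum_{j>z}\Big(\psi(y_j^q)-\psi\big(\tfrac j{B+1}\big)\Big)=\pm\delta,\qquad z=0,\dots,B-1,
$$
with $y_j^q$ close to $j/(B+1)$. The sign on the right is the one encoded by the $q$-th digit of $z$. This gives (B.1) with $\mathcal T=[K]\times\{1\}$.

After Lemma B.2, the centers have at most $3K+2\le k$ atoms and the data have at most $B+2K+1\le m$ atoms. Hence $\mathrm{VC}_p(1,k,m)\ge K\beta=\Omega(k\log m)$. ∎
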